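\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\I{{\mathbf 1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\up}[1]{\tau_{\uparrow #1}}
\newcommand{\dn}[1]{\tau_{\downarrow #1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Universal two-sided estimates for exit times of\\ Markov processes without upward jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider any Hunt process on an interval that has no upward jumps and can reach every level above its starting point. Additive-increase and multiplicative-decrease processes, regular diffusions and spectrally negative L\'evy processes that are not decreasing are examples. We estimate the laws of its exit times using only exit probabilities and conditional mean exit times, that is, the scale function $L_\uparrow$ and its first derivative at discount rate zero.

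For upward exit, from any initial position, we give matching upper and lower bounds for both tails at all times, for the Laplace transform and, when the mean is finite, for the centred cumulant generating function. For downward exit we give matching bounds for the upper tail, up to an explicit error that vanishes when the process starts at the lower barrier. The bounds match up to numerical constants that do not depend on the process.

The proofs rest on two comparison theorems for the time needed to cross a compact interval from bottom to top. This time stochastically dominates the exit time from the interval, whatever the initial and exit positions. Its exponential moments are in turn dominated by those of an explicit inverse Gaussian law, and this bound is asymptotically attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\ge0}$ be a Hunt process on an interval $E\subset\mathbb R$, with lifetime $\zeta\le\infty$ and law $\P_x$ when $X_0=x$. Thus $X$ is strong Markov, c\`adl\`ag and quasi-left-continuous \cite{BG}. Its exit times are
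\[
\up a=\inf\{t\ge0\colon X_t\ge a\},\qquad
\dn b=\zeta\wedge\inf\{t\ge0\colon X_t<b\},\qquad
\tau_{a,b}=\up a\wedge\dn b .
\]
We allow $b=-\infty$, which means that there is no lower barrier. The following two assumptions are in force throughout the paper:
\begin{itemize}
\item[(A1)] $X$ has no upward jumps;
\item[(A2)] $\P_x(\up a<\infty)>0$ for all $x<a$ in $E$.
\end{itemize}
Our motivating example is the additive-increase and multiplicative-decrease (AIMD) process, a model for the window size in the Transmission Control Protocol. It moves up at unit speed and is multiplied by $p\in(0,1)$ at rate $\lambda$. Van der Hofstad, Kapodistria, Palmowski and Shneer \cite{HKPS} expressed its exit transforms through scale functions, one of which is
\[
L_\uparrow(w;x,a,b)=\E_x\big[\e^{-w\up a}\I_{\{\up a<\dn b\}}\big].
\]
They regard this as one step in a programme for all Markov processes with one-sided jumps. They also point to the tails of the exit times as a natural next problem, which they leave open. Even for the AIMD process $L_\uparrow$ is given by a recursion, and for a general process there is no closed formula to invert.

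\paragraph{Main contribution of the paper.}
We estimate the laws of exit times for the whole class (A1)--(A2), without inverting any transform. Only two quantities enter. They are the exit probability and the mean crossing time,
\begin{equation}\label{eq:Lm}
L(x,a,b)=L_\uparrow(0;x,a,b),\qquad
m(a,b)=\lim_{x\downarrow b}\E_x[\up a\mid\up a<\dn b].
\end{equation}
The conditional mean equals $-\partial_w\log L_\uparrow(w;x,a,b)$ at $w=0$. For $b<a$ in $E$ we put
\begin{equation}\label{eq:gamma}
\gamma(a,b)=\inf_{b<y<x<a}\frac{-\log\big(1-L(x,a,y)/L(x,a,b)\big)}{m(x,b)-m(y,b)},
\qquad
K_{a,b}(t)=\e^{-\gamma(a,b)(t-m(a,b))^+},
\end{equation}
where $\infty\cdot0=0$. One may think of $\gamma$ as a Lundberg exponent for which distance is measured in mean passage time.

Let $\Q_x$ denote $\P_x$ conditioned on $\{\up a<\dn b\}$, where $b<x<a$. We prove that, for every $t>0$,
\begin{equation}\label{eq:summary}
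\tfrac12U_\uparrow(4t)\le\Q_x(\up a>t)\le2U_\uparrow(t/8),
\qquad
\tfrac14\e^{-8J(t/8)}\le\Q_x(\up a\le t)\le\e^{-J(t)} .
\end{equation}
Here $U_\uparrow$ is an explicit average of the functions $K_{a,y}$, and $J$ is the Legendre transform of an explicit expression in $L$ and $m$ (Theorems \ref{thm:long} and \ref{thm:short}). Bounds of the same kind hold for the L\'evy measure of $\up a$, and hence for its fluctuations around the mean (Theorem \ref{thm:levy}). For downward exit we estimate the upper tail, with an error term in the lower bound that vanishes when $x=b$ (Theorem \ref{thm:down}). We assume no scaling, reversibility or stochastic monotonicity, and nothing about the generator or the size and activity of the jumps.

Exact exit identities are available in many settings. See \cite{Kyp} for L\'evy processes, \cite{LS} for growth-collapse processes and \cite{DP} for the Markov-modulated AIMD process. Noba \cite{Noba} and Vidmar \cite{Vid} treat general processes with one-sided jumps. Noba and Yamato \cite{NY} expand the discounted scale function as a series of iterated integrals of the undiscounted one, and apply this to quasi-stationary distributions. For L\'evy processes, the decay rate in an interval was found by Bertoin \cite{Ber}, and two-sided estimates for hitting times are proved under scaling conditions in \cite{GLM}.

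Estimates with universal constants are classical in the reversible case. For diffusions and birth--death processes, the decay rate is known within a factor of four \cite{KK,Muc,Chen}. Their passage times from a reflecting boundary are sums of independent exponential variables \cite{Kent,Fill}. Variance and concentration bounds in the reversible setting are given in \cite{DLP,BeG}. These tools rely on a real spectrum, and downward jumps generally destroy it. We are not aware of earlier estimates like \eqref{eq:summary}, valid at all times and uniformly over all processes with one-sided jumps.

\paragraph{Crossing times as a main method.}
Let $\sigma_{a,b}$ be the time that the conditioned process needs to go from $b$ to $a$. Its mean is $m(a,b)$. We show that no exit from $[b,a)$ is stochastically slower than this crossing (Theorem \ref{thm:dom}). We also show that, for given $m$ and $\gamma$, the exponential moments of $\sigma_{a,b}$ are at most those of a passage time of Brownian motion with drift (Theorem \ref{thm:IG}). This identifies $K_{a,b}$ as the tail of $\sigma_{a,b}$, up to constants. The first theorem then implies that, given its minimum, an upward passage lasts about as long as one crossing of its range. Applying this to short passages gives the remaining upward estimates.

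\paragraph{Organisation of the paper.}
Section \ref{sec:cross} contains the two comparison theorems. The exit estimates are stated and proved in Section \ref{sec:exit}. Section \ref{sec:disc} gives examples and describes what remains open.

\section{Comparison theorems for crossing times}\label{sec:cross}

Fix $b<a$, with $a\in E$ and $b\in E\cup\{-\infty\}$, and put
\[
D=\{x\in E\colon b\le x<a,\ L(x,a,b)>0\}.
\]
For $x\in D$, let $\Q_x=\Q_x^{a,b}$ be the law of $X$ stopped at $\up a$, given $\up a<\dn b$. We use the same symbol for expectations. This is a Doob transform, so it has the strong Markov property. By (A1), every upward passage ends exactly at the level concerned. Hence, for $y\in D$ and $y<x<a$, we have $L(y,a,b)=L(y,x,b)L(x,a,b)$, and
\begin{equation}\label{eq:split}
\text{under $\Q_y^{a,b}$, the paths before and after $\up x$ are independent, with laws $\Q_y^{x,b}$ and $\Q_x^{a,b}$.}
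\end{equation}
We write $I=\inf_{t\le\up a}X_t$. This infimum belongs to $E$, because the path of a Hunt process over $[0,t]$, $t<\zeta$, is relatively compact in $E$. We begin with three preparatory lemmas.

\begin{lem}[Passage over a fixed level]\label{lem:reg}
\leavevmode
\begin{itemize}
\item[(i)] If $u\in E$ and $u<\sup E$, then $\P_u$-a.s.\ $\up v\downarrow0$ as $v\downarrow u$. For fixed $x\le u\le a$ in $E$, the map $v\mapsto\up v$ on $[x,a]$ is continuous at $u$, $\P_x$-a.s.\ on $\{\up a<\infty\}$.
\item[(ii)] $D$ contains $(b,a)\cap E$. If $b\in E\setminus D$, then $\P_b(\dn b=0)=1$.
\item[(iii)] Let $x\in D$, $y\in E$ and $y\le x$. Then $\Q_x$-a.s., $I\le y$ if and only if $X$ visits $y$ before $\up a$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $T=\inf\{t\colon X_t>u\}=\lim_{v\downarrow u}\up v$. Under $\P_u$ this time is finite with positive probability. On that event $X_T=u$, and $X$ exceeds $u$ immediately after $T$. The strong Markov property at $T$ therefore gives $\P_u(T=0)=1$. Applied at $\up u$, this proves right-continuity at $u$. By quasi-left-continuity, $X$ equals $u$ at time $\lim_{v\uparrow u}\up v$ whenever this time is finite. This proves left-continuity.

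(ii) Let $x\in(b,a)\cap E$ and condition on $\up a<\infty$. Divide $[x,a]$ into $n$ equal steps. The corresponding pieces of the path are independent. If $L(x,a,b)=0$, then for every $n$ the piece belonging to some step $[u_n,v_n]$ goes below $b$ almost surely. Along a subsequence, $u_n$ and $v_n$ converge to some $u\ge x$, and then $\up{u_n},\up{v_n}\to\up u$ by (i). But $X$ is continuous at $\up u$ by (A1), with value $u>b$. This is a contradiction. Next, if $\P_b(\dn b>0)>0$, then (i) gives $L(b,v,b)>0$ for some $v\in(b,a)$, so $b\in D$.

(iii) On $\{I\le y\}$, the entrance times into $(-\infty,y+1/n)$ increase to a time $T\le\up a$. By quasi-left-continuity, $X_T\le y$. The process then visits $y$ on its way to $a$. The converse is clear.
\end{proof}

For the rest of this section $b\in E$, unless we say otherwise. By \eqref{eq:split}, the limit
\[
S_{a,b}(t)=\lim_{x\downarrow b}\Q_x^{a,b}(\up a>t)
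\]
is increasing. It is the tail of a random variable $\sigma_{a,b}\in(0,\infty]$ with mean $m(a,b)$, which we call the \emph{crossing time}. We put $\sigma_{b,b}=0$ and $m(b,b)=0$.

\begin{lem}[First properties of crossing times]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(i)] For $x\in D$,
\begin{equation}\label{eq:mono}
S_{a,x}(t)\le\Q_x^{a,b}(\up a>t)\le S_{a,b}(t).
\end{equation}
The first inequality also holds for $b=-\infty$.
\item[(ii)] $S_{a,b}(s+t)\le S_{a,b}(s)S_{a,b}(t)$, and $m=m(a,b)$ is finite. For $t,w>0$,
\begin{equation}\label{eq:nbu}
S_{a,b}(t)\ge1-\frac tm,\qquad \E[\e^{-w\sigma_{a,b}}]\le\frac1{1+wm}.
\end{equation}
\item[(iii)] For $x\in D$, the law of $\sigma_{a,b}$ is the convolution of the law of $\sigma_{x,b}$ and the $\Q_x$-law of $\up a$. The function $x\mapsto m(x,b)$ is continuous and strictly increasing on $[b,a]$.
\end{itemize}
In particular, $S_{a,b}(t)$ is non-decreasing in $a$ and non-increasing in $b$.
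\end{lem}

\begin{proof}
(i) The second inequality follows from \eqref{eq:split}, together with Lemma \ref{lem:reg}(i) if $x=b$. For the first, fix $x'\in(x,a)$. An \emph{attempt} starts when $X$ passes $x'$ and ends when $X$ leaves $[x,a)$. It succeeds if it ends at $a$. After a failure, the next attempt starts at the next passage over $x'$. On $\{\up a<\dn b\}$ there are finitely many attempts before $\up a$, and the last one succeeds. Apply the strong Markov property at the start of the $k$th attempt and sum over $k$. This shows that the successful attempt has law $\Q_{x'}^{a,x}$. Its duration is at most $\up a$. Now let $x'\downarrow x$.

(ii) The Markov property at time $s$ and \eqref{eq:mono} give submultiplicativity. By (A2) and \eqref{eq:mono}, $S_{a,b}(t)\le\Q_b^{a,-\infty}(\up a>t)\to0$. Thus $S_{a,b}$ decays exponentially and $m<\infty$. Submultiplicativity also gives $\int_t^\infty S_{a,b}\le mS_{a,b}(t)$. Hence $m\le t+mS_{a,b}(t)$, which is the first bound in \eqref{eq:nbu}. Put $\widehat S=\int_0^\infty\e^{-wt}S_{a,b}(t)\dd t$. Integrating the same inequality against $w\e^{-wt}\dd t$ gives $m-\widehat S\le mw\widehat S$. As $\E[\e^{-w\sigma_{a,b}}]=1-w\widehat S$, the second bound follows.

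(iii) Let $y\downarrow b$ in \eqref{eq:split} to get the first claim. Consequently $m(x,b)-m(y,b)=\Q_y[\up x]>0$ for $b<y<x\le a$. Continuity on $(b,a]$ follows from Lemma \ref{lem:reg}(i) and dominated convergence. Continuity at $b$ follows from $\Q_y[\up a]\to m(a,b)$ as $y\downarrow b$.
\end{proof}

Part (ii) says that $\sigma_{a,b}$ is ``new better than used'', and \eqref{eq:nbu} is a standard consequence \cite{BP}. For $x,y\in D$, put
\[
h(x,y)=\Q_x(I\le y),\qquad \pi(x,y)=\frac{L(x,a,b)}{L(y,a,b)}\,h(x,y).
\]
By Lemma \ref{lem:reg}(iii), $h(x,y)$ is the $\Q_x$-probability of visiting $y$, and it equals $1$ for $y\ge x$. Hence $\pi(x,y)$ is the $\P_x$-probability of visiting $y$ before $\tau_{a,b}$. Both functions are Borel, since $h$ is monotone in $x$ and right-continuous in $y$, and $L(\cdot,a,b)$ is monotone.

\begin{lem}[Occupation measures]\label{lem:green}
There is a measure $g$ on $D$, of mass $m(a,b)$, such that for $x\in D$ and Borel $B\subset D$,
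\begin{equation}\label{eq:green}
\Q_x\Big[\int_0^{\up a}\I_B(X_t)\dd t\Big]=\int_Bh(x,y)g(\dd y),\qquad
\E_x\Big[\int_0^{\tau_{a,b}}\I_B(X_t)\dd t\Big]=\int_B\pi(x,y)g(\dd y).
\end{equation}
Moreover, $\tau_{a,b}<\infty$ $\P_x$-a.s., and $z\mapsto L(x,z,b)$ is continuous on $[x,a]$.
\end{lem}

\begin{proof}
Write $G(x,B)$ for the first expectation. By \eqref{eq:split}, $G(x,\cdot)$ increases to a measure $g$ of mass $m(a,b)$ as $x\downarrow b$, and it agrees with $g$ on $[x,a)$. If $b\in D$, then $G(b,\cdot)\ge g$ and the masses agree, so $G(b,\cdot)=g$.

Let $B\subset[y,y']\subset D$. The strong Markov property, at the first visit to $y$ and at the first entrance into $(-\infty,y']$, gives
\[
h(x,y)g(B)\le G(x,B)\le h(x,y')g(B).
\]
On refining partitions of $D$, we obtain the first identity away from the countable set of discontinuities of $h(x,\cdot)$. The case $y=y'$ gives it at each of those points. The second identity follows by undoing the Doob transform.

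By Lemma \ref{lem:reg}(ii), $X_t\in D$ for $t<\tau_{a,b}$. Hence $\E_x[\tau_{a,b}]\le m(a,b)<\infty$. Right-continuity of $L(x,\cdot,b)$ follows from Lemma \ref{lem:reg}(i). If $\up v<\dn b$ for all $v<z$, then $\lim_{v\uparrow z}\up v\le\tau_{a,b}<\infty$, and quasi-left-continuity gives $\up z<\dn b$. This proves left-continuity.
\end{proof}

Thus $L(x,a,b)$, $m(a,b)$ and the law of $\sigma_{a,b}$ are continuous in $a$ and monotone in $b$. They are therefore Borel in $(a,b)$. So is $\gamma(a,b)$, because the ratio in \eqref{eq:gamma} is continuous in $x$ and left-continuous in $y$, and the infimum may be taken over rationals. We come to the first comparison theorem:

\begin{thm}[The upward crossing is the slowest exit]\label{thm:dom}
Let $b<a$ belong to $E$. For every $x\in[b,a)$, every Borel set $C$ of exit positions (the cemetery is allowed) and every $t\ge0$,
\[
\P_x(\tau_{a,b}>t,\ X_{\tau_{a,b}}\in C)\le\P_x(X_{\tau_{a,b}}\in C)\,\P(\sigma_{a,b}>t).
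\]
\end{thm}

\begin{proof}
Put $u(y)=\P_y(X_{\tau_{a,b}}\in C)$ and $m=m(a,b)$. We may assume that $x\in D$ and $u(x)>0$. Kac's moment formula \cite{FP}, that is, the Markov property applied at $n$ ordered times, gives by \eqref{eq:green}
\begin{align}
\E_x\big[\tau_{a,b}^n\I_C(X_{\tau_{a,b}})\big]&=n!\int\pi(x,z_1)\pi(z_1,z_2)\cdots\pi(z_{n-1},z_n)u(z_n)\,g^{\otimes n}(\dd z),\label{eq:kac1}\\
\E[\sigma_{a,b}^n]&=n!\int h(z_1,z_2)\cdots h(z_{n-1},z_n)\,g^{\otimes n}(\dd z).\label{eq:kac2}
\end{align}
We first replace $g$ by a measure $g'$ with finite support $\mathcal Y=\{y_1<\dots<y_k\}\subset D$.

Record the successive distinct points of $\mathcal Y$ that $X$ visits before $\tau_{a,b}$. End the record with $\partial_1$ if $X_{\tau_{a,b}}\in C$, and with $\partial_0$ otherwise. This is an absorbed Markov chain. Give it exponential holding times, with means chosen so that the expected total time at $y$, starting from $y$, is $g'(\{y\})$. The resulting chain has Green matrix $\pi(y,z)g'(\{z\})$. So the moments of its absorption time, on the event of absorption at $\partial_1$, are given by \eqref{eq:kac1} with $g'$ in place of $g$.

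Let $r(y,z)$ be its jump rates, and let $-M_B$ be the restriction of its generator to $B\subset\mathcal Y$. These matrices do not depend on $C$. Put $\Delta_B(w)=\det M_B/\det(M_B+w)$ and $\Delta_\emptyset=1$. By Cramer's rule, for $y\in B$,
\begin{equation}\label{eq:cramer}
\frac{\Delta_B(w)}{\Delta_{B\setminus\{y\}}(w)}=\frac{(M_B+w)^{-1}(y,y)}{M_B^{-1}(y,y)} .
\end{equation}
The right side is the Laplace transform of the density proportional to $\e^{-tM_B}(y,y)$. By induction, $\Delta_B$ is the Laplace transform of a random variable $\Sigma_B\ge0$.

For $o\notin B$, let $\varphi_B(y,o)$ be the Laplace transform of the exit time from $B$, starting from $y$, on the event that the exit state is $o$. For $y\notin B$ it equals $\I_{\{y=o\}}$. For $y\in B$, decomposing at the last departure from $y$ gives
\begin{equation}\label{eq:last}
\varphi_B(y,o)=(M_B+w)^{-1}(y,y)\sum_{z\ne y}r(y,z)\varphi_{B\setminus\{y\}}(z,o).
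\end{equation}
Thus, given the exit state, the exit time from $B$ is the sum of two independent variables. The first has transform \eqref{eq:cramer}. The second is a mixture of exit times from $B\setminus\{y\}$, each conditioned on its exit state. By induction on $|B|$, the conditioned exit time from $B$ is stochastically at most $\Sigma_B$. In particular, the absorption time given $\partial_1$ is stochastically at most $\Sigma_{\mathcal Y}$, for any initial law.

To identify $\Sigma_{\mathcal Y}$, take $C=\{a\}$, $o=\partial_1$, $B=\{y_j,\dots,y_k\}$ and $y=y_j$. By (A1), the sum in \eqref{eq:last} has only one non-zero term. It is $z=y_{j+1}$ if $j<k$, and $z=\partial_1$ if $j=k$. Hence $\Sigma_{\mathcal Y}$ has exactly the law of the absorption time from $y_1$, given exit at $a$. In this case $u=L(\cdot,a,b)$, and the ratios of $L$ in \eqref{eq:kac1} telescope. So the moments of $\Sigma_{\mathcal Y}$ are given by \eqref{eq:kac2} with $g'$ in place of $g$.

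Finally, let $Y_1,Y_2,\dots$ be independent with law $g/m$, and take $g'=(m/N)\sum_{i\le N}\delta_{Y_i}$. The integrands in \eqref{eq:kac1}--\eqref{eq:kac2} are Borel and bounded by $1$. The strong law for $U$-statistics \cite[Section 5.4]{Ser} says that their averages over distinct indices converge almost surely to their means. The terms with a repeated index contribute $O(1/N)$. So, for almost every sample, all moments converge to those in \eqref{eq:kac1}--\eqref{eq:kac2}. The latter are at most $n!\,m^n$, and therefore the laws converge weakly. Stochastic order is preserved under weak limits, which completes the proof.
\end{proof}

\begin{remark}[Loop erasure and time reversal]
The finite-state step is the computation behind Wilson's algorithm \cite{Wilson}; see Marchal \cite{Mar}. The determinant formula for passage times of skip-free chains is also known \cite{Fill}. For a regular diffusion and interior points $a,b$, Theorem \ref{thm:dom} applies to both $X$ and $-X$. It then recovers the fact that the two conditioned crossing times have the same law, which is classically proved by time reversal \cite{Wil}. With jumps only the inequality survives. For the AIMD process with $pa<b$, the crossing takes time $a-b$, whereas a downward exit from $x$ takes less than $a-x$.
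\end{remark}

The second comparison theorem needs the following analytic inequality.

\begin{lem}[A Hardy-type inequality]\label{lem:hardy}
Let $g$ be a finite measure on $[0,\ell)$, and let $h\colon[0,\ell]\times[0,\ell)\to[0,1]$ be Borel. Put $Gf(x)=\int h(x,y)f(y)g(\dd y)$. Suppose that
\[
h(x,y)=1\ \text{ for }y\ge x,\qquad h(x,y)\le\e^{-(x-y)}\ \text{ for }y<x,\qquad G1(x)=\ell-x .
\]
Let $0<\theta<\frac12$ and $q=\theta(1-\theta)$. If $f\colon[0,\ell]\to[1,\infty)$ is non-increasing and $f\le1+qGf$, then $f(0)\le\e^{\theta\ell}$.
\end{lem}

\begin{proof}
We compare $h$ with $k(x,y)=\e^{-(x-y)^+}$ and keep track of the difference. Define
\begin{align*}
\varepsilon(x)&=\int\big(k(x,y)-h(x,y)\big)g(\dd y),& A(x)&=\int_{[0,x]}\e^{-(x-y)}g(\dd y),\\
H(x)&=1+q\int k(x,y)f(y)g(\dd y),& B(x)&=\int_{[0,x]}\e^{-(x-y)}f(y)g(\dd y).
\end{align*}
Since $G1(x)=\ell-x$, both $\varepsilon$ and $H$ are Lipschitz, and
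\[
\varepsilon'=1-A,\qquad H'=-qB,\qquad \dd A=\dd g-A\,\dd x,\qquad \dd B=f\,\dd g-B\,\dd x .
\]
We have $\varepsilon(0)=0$ and $0\le\varepsilon\le A$. Hence $\varepsilon'\le1-\varepsilon$, and so $\varepsilon\le1$. Therefore $V=1+q\varepsilon$ takes values in $[1,5/4]$.

The difference $k-h$ is non-negative and vanishes for $y\ge x$. As $f$ is non-increasing, $f\le1+qGf\le H-q\varepsilon f$. Put
\[
\phi=H/V,\qquad R=VB+H(1-A).
\]
Then $\phi\ge f\ge1$. Differentiation gives
\begin{equation}\label{eq:system}
\phi'=-\frac{qR}{V^2},\qquad
\dd R=V\dd B-H\dd A=(Vf-H)\dd g+(H-R)\dd x\le(V\phi-R)\dd x .
\end{equation}
At the left end, $R(0)=H(0)+g(\{0\})(f(0)-H(0))$. At the right end, $A(\ell)=\varepsilon(\ell)$ and $qB(\ell)=H(\ell)-1$. Hence
\begin{equation}\label{eq:ends}
R(0)\le\phi(0),\qquad R(\ell)=V(\ell)\Big(\phi(\ell)+\frac{\phi(\ell)-1}q\Big).
\end{equation}

Now put $\Lambda=\phi-\theta R$, $c=(1-2\theta)/(1-\theta)$ and $N=\min(\Lambda,c\phi)$. Note that $\Lambda<c\phi$ if and only if $qR>\theta\phi$. Almost everywhere on this set, \eqref{eq:system} gives
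\[
\Lambda'+\theta\Lambda\ge(V-1)\Big(qR\,\frac{V+1}{V^2}-\theta\phi\Big)\ge0,
\]
because $V^2\le V+1$. Almost everywhere on its complement, $\phi'+\theta\phi=\theta\phi-qR/V^2\ge0$. Thus $N'+\theta N\ge0$ almost everywhere. By \eqref{eq:system}, adding a large multiple of $x$ makes both $\Lambda$ and $c\phi$ non-decreasing. The same is then true of $N$, so the singular part of $\dd N$ is non-negative. It follows that $\e^{\theta x}N(x)$ is non-decreasing.

By \eqref{eq:ends} and $c\le1-\theta$, we have $N(0)=c\phi(0)$ and
\[
N(\ell)\le\Lambda(\ell)\le(1-\theta)\phi(\ell)-\frac{\phi(\ell)-1}{1-\theta}\le1 .
\]
This proves that
\begin{equation}\label{eq:withc}
f(0)\le c^{-1}\e^{\theta\ell}.
\end{equation}

To remove $c$, place translated copies of $(g,h)$ on the blocks $[j\ell,(j+1)\ell)$, $0\le j<n$. Extend $h(x,y)$ by $1$ if $y$ is in a later block than $x$. Extend it by $0$ if $y$ is in an earlier block or $x=n\ell$. The hypotheses on $(g,h)$ then hold on $[0,n\ell]$; call the new operator $\widetilde G$. On block $j$ put $\tilde f(x)=f(0)^{n-1-j}f(x-j\ell)$, and put $\tilde f(n\ell)=1$. This function is non-increasing. Since $q\int f\dd g=qGf(0)\ge f(0)-1$, on block $j$ we have
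\[
q\widetilde G\tilde f(x)\ge f(0)^{n-1-j}\big(f(x-j\ell)-1\big)+(f(0)-1)\sum_{i=j+1}^{n-1}f(0)^{n-1-i}=\tilde f(x)-1 .
\]
So \eqref{eq:withc} applies to $\tilde f$ and gives $f(0)^n\le c^{-1}\e^{\theta n\ell}$. Take $n$th roots and let $n\to\infty$.
\end{proof}

\begin{thm}[Inverse Gaussian comparison]\label{thm:IG}
Let $b<a$ belong to $E$, and write $\sigma=\sigma_{a,b}$, $m=m(a,b)$ and $\gamma=\gamma(a,b)$. Then $\gamma m\ge1$. If $\gamma=\infty$, then $\sigma=m$ almost surely. If $\gamma<\infty$, then
\begin{equation}\label{eq:IG}
\E[\e^{q\sigma}]\le\exp\Big\{\frac{\gamma m}2\Big(1-\sqrt{1-4q/\gamma}\Big)\Big\},\qquad0\le q\le\gamma/4 .
\end{equation}
In that case also $\operatorname{Var}\sigma\le2m/\gamma$ and, for all $t>0$,
\begin{equation}\label{eq:tail}
\e^{-\gamma t}\le\P(\sigma>t)\le\exp\Big\{-\frac{\gamma\,((t-m)^+)^2}{4t}\Big\}.
\end{equation}
In both cases,
\begin{equation}\label{eq:SK}
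\tfrac12K_{a,b}(4t)\le S_{a,b}(t)\le K_{a,b}(t/4),\qquad t>0 .
\end{equation}
\end{thm}

\begin{proof}
The argument of the logarithm in \eqref{eq:gamma} is $\Q_x(I<y)$. Since $m(\cdot,b)$ is continuous, $\gamma$ is the supremum of the $q\ge0$ for which
\begin{equation}\label{eq:lundberg}
h(x,y)\le\e^{-q(m(x,b)-m(y,b))}\qquad\text{for all }y<x\text{ in }D .
\end{equation}

Suppose that $S_{a,b}(t)<\e^{-qt}$ for some $t,q>0$. By submultiplicativity and \eqref{eq:mono}, $F(x)=\Q_x[\e^{q\up a}]$ is finite on $D$. For $y<x$, the strong Markov property and Jensen's inequality give
\[
F(x)\ge h(x,y)F(y)\ge h(x,y)\,\e^{q(m(x,b)-m(y,b))}F(x).
\]
So \eqref{eq:lundberg} holds and $q\le\gamma$. This proves the lower bound in \eqref{eq:tail}. Integrating it gives $\gamma m\ge1$.

Let $\gamma<\infty$. Rescale time so that $\gamma=1$, and use $m(x,b)$ as the space coordinate. Set $h(0,\cdot)=1$ and $h(m,\cdot)=0$. If $b\notin D$, also set $h(x,0)=0$ for $x>0$. By \eqref{eq:green}, \eqref{eq:lundberg} and Lemma \ref{lem:basic}(iii), the pair $(g,h)$ satisfies the hypotheses of Lemma \ref{lem:hardy} with $\ell=m$. The functions $f_n=\sum_{j=0}^nq^jG^j1$ are bounded and non-increasing, and $1\le f_n\le1+qGf_n$. By \eqref{eq:kac2}, $f_n(0)\uparrow\E[\e^{q\sigma}]$. In the original units, the lemma therefore gives
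\[
\E[\e^{\gamma\theta(1-\theta)\sigma}]\le\e^{\gamma\theta m},\qquad0<\theta<\tfrac12 .
\]
This is \eqref{eq:IG}, the endpoint following by monotone convergence. Comparing second-order terms at $q=0$ bounds the variance. For $t>m$, Markov's inequality with $\theta=(t-m)/(2t)$ gives the upper bound in \eqref{eq:tail}. If $\gamma=\infty$, the same proof works with any finite positive number in place of $\gamma$, so $\operatorname{Var}\sigma=0$.

It remains to prove \eqref{eq:SK}, which is obvious if $\gamma=\infty$. Otherwise its upper bound follows from \eqref{eq:tail} and $(t-m)^2/(4t)\ge t/4-m$. If $t\le m/2$, its lower bound follows from \eqref{eq:nbu}. If $t>m/2$, then $S_{a,b}(t)\ge\e^{-\gamma t}\ge K_{a,b}(4t)$.
\end{proof}

\begin{remark}[Sharpness and related bounds]
The right side of \eqref{eq:IG} belongs to the passage time over distance $m$ of a Brownian motion with drift $1$ and variance $2/\gamma$. Let $X$ itself be Brownian motion with drift $1$ and variance $2$, and take $b=0$. With $r=\sqrt{1-4q}$ and $0<q<1/4$,
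\[
\E[\e^{q\sigma_{a,0}}]=\frac{r\sinh(a/2)}{\sinh(ra/2)},\qquad m(a,0)=a\coth(a/2)-2 .
\]
Here $\partial_am(a,0)\le1$ and $h(x,y)\le\e^{-(x-y)}$, so $\gamma\ge1$. Hence the ratio of the logarithms of the two sides of \eqref{eq:IG} tends to $1$ as $a\to\infty$.

Letting $t\to\infty$ in \eqref{eq:tail} places the decay rate in $[\gamma/4,\gamma]$. For a diffusion this is the classical bound of \cite{KK,Muc}, applied to the conditioned process. Inverse Gaussian laws also appear as extremal cases for first passage of currents in stochastic thermodynamics \cite{GH,Neri}. Those results concern large thresholds, and they bound fluctuations from below in terms of entropy production.
\end{remark}

The number $\gamma m\in[1,\infty]$ locates the crossing time between the exponential and the deterministic law. For birth--death chains these two regimes are studied in \cite{BBF}.

\begin{cor}[Concentration and metastability]\label{cor:limit}
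Take any sequence of processes satisfying (A1)--(A2), and any compact intervals in their state spaces. Then $\sigma/m\to1$ in probability if and only if $\gamma m\to\infty$. Moreover, $\sigma/m$ converges in law to a standard exponential variable if and only if $\gamma m\to1$.
\end{cor}

\begin{proof}
Rescale time so that $m=1$. The first equivalence follows from $\operatorname{Var}\sigma\le2/\gamma$ and $\P(\sigma>2)\ge\e^{-2\gamma}$. By \eqref{eq:tail}, $\int_0^\infty|\P(\sigma>t)-\e^{-\gamma t}|\dd t=1-1/\gamma$. So $\gamma\to1$ implies the exponential limit.

Conversely, assume that limit, and use $m(x,b)$ as the space coordinate. By \eqref{eq:kac2}, $\E[\sigma^3]\le6$, and therefore $\E[\sigma^2]=2\int(1-y)g(\dd y)\to2$. Hence $g((\eta,1))\to0$ for every $\eta>0$. For $\eta<x<1$,
\[
1-x=\int h(x,y)g(\dd y)\le\e^{-\gamma(x-\eta)}+g((\eta,1)).
\]
Thus $\limsup\gamma\le-\log(1-x)/(x-\eta)$. Let $\eta\downarrow0$ and then $x\downarrow0$.
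\end{proof}

\section{Exit estimates}\label{sec:exit}

In the first three theorems of this section, $a\in E$, $b\in E\cup\{-\infty\}$ and $x\in D$. They therefore cover both the one-sided and the two-sided upward exit problem. The law of $I$ is given by
\[
\Q_x(I\ge y)=\frac{L(x,a,y)}{L(x,a,b)},\qquad y\in[b,x]\cap E .
\]
We start with the upper tail:

\begin{thm}[Upward exit: the upper tail]\label{thm:long}
For every $t>0$, $\Q_x$-almost surely,
\begin{equation}\label{eq:cond}
S_{a,I}(t)\le\Q_x(\up a>t\mid I)\le2S_{a,I}(t/2).
\end{equation}
Consequently, with $U_\uparrow(t)=\int K_{a,y}(t)\,\Q_x(I\in\dd y)$,
\[
\tfrac12U_\uparrow(4t)\le\Q_x(\up a>t)\le2U_\uparrow(t/8).
\]
\end{thm}

\begin{proof}
Let $y<y'$ belong to $[b,x]\cap E$, and suppose that
\[
\mathcal A=\{y\le I<y'\}=\{\dn{y'}<\up a<\dn y\}
\]
has positive probability. Split the path at $\xi=\tau_{a,y'}$. Given $\mathcal A$ and the past at $\xi$, the remaining path has law $\Q^{a,y}_{X_\xi}$, where $y\le X_\xi\le y'$. So the tail of its duration lies between $\Q^{a,y}_{y'}(\up a>t)$ and $S_{a,y}(t)$.

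Conditioning on $\mathcal A$ weights the $\P_x$-law of $(\xi,X_\xi)$ by a multiple of $\I_{\{X_\xi\ne a\}}L(X_\xi,a,y)$. This weight depends only on $X_\xi$. By Theorem \ref{thm:dom}, the conditional tail of $\xi$ is at most $S_{a,y'}\le S_{a,y}$. Together with \eqref{eq:mono}, this yields
\begin{equation}\label{eq:cell}
S_{a,y'}(t)\le\Q^{a,y}_{y'}(\up a>t)\le\Q_x(\up a>t\mid\mathcal A)\le2S_{a,y}(t/2).
\end{equation}
If $\{I=x\}$ has positive probability, then given this event $\up a$ has exactly the tail $S_{a,x}$.

Take increasing finite subsets of $[b,x]\cap E$ that contain $x$, and whose union is dense and contains all atoms of $I$. Let $[y,y')$ be the cell containing $I$. By martingale convergence, the conditional probability in \eqref{eq:cell} tends to $\Q_x(\up a>t\mid I)$. If $I<x$ is an atom, then eventually $y=I$, while $y'\downarrow I$. The last two inequalities in \eqref{eq:cell} then give \eqref{eq:cond}. If $I$ is not an atom, it is almost surely a continuity point of the monotone functions $y\mapsto S_{a,y}(t)$ and $y\mapsto S_{a,y}(t/2)$. The outer terms of \eqref{eq:cell} then give \eqref{eq:cond}. The second claim follows from \eqref{eq:SK}.
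\end{proof}

\begin{remark}[Splitting at the minimum]
The lower bound in \eqref{eq:cond} reflects the decomposition of a path at its minimum \cite{Wil,Mil}. The upper bound requires control of the descent to that minimum, which may involve infinitely many jumps. Theorem \ref{thm:dom} provides it.
\end{remark}

We turn to the fluctuations of $\up a$. Define a measure $\mu$ on $\{(v,y)\in(x,a]\times E\colon b\le y<v\}$ by
\begin{equation}\label{eq:mu}
\mu\big((u,u']\times[b,y)\big)=\log\frac{L(u,u',b)}{L(u,u',y)},\qquad x\le u<u'\le a,\quad y\in[b,u)\cap E .
\end{equation}
The next proof shows that $\mu$ exists. It is the intensity of the levels and minima of the excursions below the running maximum. Put
\begin{equation}\label{eq:dN}
d=\inf_{x=x_0<\dots<x_n=a}\ \sum_{i=1}^nm(x_i,x_{i-1}),\qquad
N(t)=\int K_{v,y}(t)\,\mu(\dd v,\dd y).
\end{equation}

\begin{thm}[Upward exit: L\'evy measure and fluctuations]\label{thm:levy}
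Under $\Q_x$, the time $\up a$ is infinitely divisible with drift $d$. Its L\'evy measure $\nu$ satisfies, for every $t>0$,
\begin{equation}\label{eq:nu}
\int S_{v,y}(t)\,\mu(\dd v,\dd y)\le\nu((t,\infty))\le2\int S_{v,y}(t/2)\,\mu(\dd v,\dd y).
\end{equation}
Hence $\frac12N(4t)\le\nu((t,\infty))\le2N(t/8)$. Suppose that $\Q_x[\up a]<\infty$, which always holds if $b\in E$. Then, for every $q\in\mathbb R$,
\begin{equation}\label{eq:cgf}
\tfrac12\Gamma(q/4)\le\log\Q_x\big[\e^{q(\up a-\Q_x[\up a])}\big]\le2\Gamma(8q),
\qquad\Gamma(q)=\int_0^\infty q(\e^{qt}-1)N(t)\dd t\in[0,\infty].
\end{equation}
\end{thm}

\begin{proof}
By \eqref{eq:split} and Lemma \ref{lem:reg}(i), $(\up v)_{x\le v\le a}$ is non-decreasing, has independent increments and is continuous in probability. Such a process is the sum of a continuous deterministic function $d_v$ and of its jumps, which form a Poisson process \cite[Chapter 15]{Kal}. Let $\xi_v=\up{v+}-\up{v-}$, and let $\nu(B)$ be the expected number of $v$ with $\xi_v\in B$, for $B\subset(0,\infty)$. Then
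\begin{equation}\label{eq:LK}
\Phi(w):=-\log\Q_x[\e^{-w\up a}]=wd_a+\int_0^\infty w\e^{-wt}\nu((t,\infty))\dd t .
\end{equation}

If $\xi_v>0$, we call the path on $[\up{v-},\up{v+}]$ the excursion at level $v$, and write $I_v$ for its infimum. By Lemma \ref{lem:reg}(i) and the Markov property at rational times, $X$ has no interval of constancy before $\up a$. Hence $I_v<v$. Call the excursion \emph{deep} if $I_v<v-\delta$, where $\delta>0$ is fixed. A c\`adl\`ag path has finitely many deep excursions before $\up a$. Their levels form a finite simple point process with independent increments and no fixed atoms. Such a process is Poisson \cite[Chapter 12]{Kal}, so their number is integrable.

For the same reason, the number of excursions with $v\in(u,u']$ and $I_v<y$ is Poisson when $y<u$. It vanishes with probability $L(u,u',y)/L(u,u',b)$. Hence the mean measure of the points $(v,I_v)$ satisfies \eqref{eq:mu}.

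Divide $[x,a]$ into $n$ equal steps $[x_{i-1},x_i]$. Let $\tau^i$ and $I^i$ be the duration and the infimum of the $i$th piece of the path. Put $\chi_i=\I_{\{I^i<x_{i-1}-\delta\}}$. By \eqref{eq:split} we may apply \eqref{eq:cond} to each piece, which gives
\[
\Q_x\Big[\sum_i\chi_iS_{x_i,I^i}(t)\Big]\le\Q_x\Big[\sum_i\chi_i\I_{\{\tau^i>t\}}\Big]\le2\,\Q_x\Big[\sum_i\chi_iS_{x_i,I^i}(t/2)\Big].
\]
A step with $\chi_i=1$ contains a deep excursion. So all three sums are bounded by the number of deep excursions. For large $n$, each deep excursion lies in a step of its own. If its level is $v$, then that step has $\chi_i=1$, $I^i=I_v$ and $x_i\ge v$. Moreover, $x_i\to v$ and $\tau^i\to\xi_v$. By Lemma \ref{lem:basic}(iii), $\sigma_{x_i,y}$ converges in law to $\sigma_{v,y}$, for every $y<v$. Let $n\to\infty$, using Fatou's lemma in both directions, and then let $\delta\downarrow0$. We obtain
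\[
\int S_{v,y}(t)\,\dd\mu\le\nu([t,\infty)),\qquad\nu((t,\infty))\le2\int\P(\sigma_{v,y}\ge t/2)\,\dd\mu .
\]
Applying these at $t'>t$ and letting $t'\downarrow t$ proves \eqref{eq:nu}. The bounds in terms of $N$ follow from \eqref{eq:SK}. The logarithm in \eqref{eq:cgf} equals $\int_0^\infty q(\e^{qt}-1)\nu((t,\infty))\dd t$. Its integrand is non-negative for either sign of $q$, so \eqref{eq:cgf} follows by a change of variable.

It remains to show that $d_a=d$. Let $x\le u<u'<v\le a$. We have $\up v\ge d_v-d_{u'}$ almost surely under $\Q_{u'}^{v,b}$, and hence under $\Q_{u'}^{v,u}$. Letting $u'\downarrow u$ gives $m(v,u)\ge d_v-d_u$. Thus $d\ge d_a$. Conversely, \eqref{eq:split}, \eqref{eq:mono} and \eqref{eq:nbu} give
\[
\Phi(w)\ge\sum_i\log\big(1+wm(x_i,x_{i-1})\big).
\]
By Lemma \ref{lem:basic}, $m(x_i,x_{i-1})\le m(x_i,x)-m(x_{i-1},x)$, which tends to $0$ uniformly with the mesh. Hence $\Phi(w)\ge wd$. Since $\Phi(w)/w\to d_a$ as $w\to\infty$, we conclude that $d_a\ge d$.
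\end{proof}

We can now estimate the scale function at every discount rate, and with it the probability of a fast exit. Define
\begin{equation}\label{eq:Psi}
\Psi(w)=wd+\int\frac{w\,m(v,y)}{1+w\,m(v,y)}\,\mu(\dd v,\dd y),\qquad
J(t)=\sup_{w\ge0}\{\Psi(w)-wt\}\in[0,\infty].
\end{equation}

\begin{thm}[Upward exit: the Laplace transform and the lower tail]\label{thm:short}
For every $w\ge0$,
\[
L(x,a,b)\,\e^{-4\Psi(w)}\le L_\uparrow(w;x,a,b)\le L(x,a,b)\,\e^{-\Psi(w)} .
\]
For every $t>0$,
\[
\tfrac14\e^{-8J(t/8)}\le\Q_x(\up a\le t)\le\e^{-J(t)} .
\]
\end{thm}

\begin{proof}
Substituting \eqref{eq:nu} in \eqref{eq:LK} gives
\[
\int\big(1-\E[\e^{-w\sigma_{v,y}}]\big)\dd\mu\le\Phi(w)-wd\le2\int\big(1-\E[\e^{-2w\sigma_{v,y}}]\big)\dd\mu .
\]
Put $z=wm(v,y)$. By \eqref{eq:nbu}, the left integrand is at least $z/(1+z)$. By Jensen's inequality, the right integrand is at most $1-\e^{-2z}\le2z/(1+z)$. Thus $\Psi\le\Phi\le4\Psi$, which is the first claim.

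The upper bound in the second claim follows from $\Q_x(\up a\le t)\le\e^{wt-\Phi(w)}$. For the lower bound we may assume that $j=J(t/8)$ is finite. Then $\Phi(w)\le4j+wt/2$ for all $w\ge0$, and so
\[
\Q_x(\up a\le t)\ge\e^{-\Phi(w)}-\e^{-wt}\ge\e^{-4j-wt/2}-\e^{-wt}.
\]
The choice $wt/2=4j+\log2$ makes the right side equal to $\frac14\e^{-8j}$.
\end{proof}

For downward exit, the maximum of the path takes over the role of the minimum. We put $K_{b,b}(t)=0$ for $t>0$.

\begin{thm}[Downward exit: the upper tail]\label{thm:down}
Let $b<a$ belong to $E$ and let $x\in D$. Put
\[
U_\downarrow(t)=\int_x^aK_{z,b}(t)\,\big(-\dd_zL(x,z,b)\big).
\]
Then, for every $t>0$,
\begin{equation}\label{eq:down}
\tfrac12U_\downarrow(8t)-K_{x,b}(t/4)\le\P_x(t<\dn b<\up a)\le2U_\downarrow(t/8).
\end{equation}
The term $K_{x,b}(t/4)$ is zero if $x=b$, and is at most $\exp\{1-t/(4m(x,b))\}$ otherwise.
\end{thm}

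\begin{proof}
For $x\le z<z'\le a$, let $\mathcal A=\{\up z<\dn b<\up{z'}\}$. Exit times are finite, so $\P_x(\mathcal A)=L(x,z,b)-L(x,z',b)$. Suppose that this is positive. Given $\mathcal A$, the path up to $\up z$ has law $\Q_x^{z,b}$. The rest of the path is an exit from $[b,z')$ that is conditioned not to end at $z'$. By \eqref{eq:mono} and Theorem \ref{thm:dom}, both durations are stochastically at most $\sigma_{z',b}$. By Lemma \ref{lem:basic}(iii), adding an independent copy of $\sigma_{x,b}$ to the first duration gives the law of $\sigma_{z,b}$. Therefore
\[
S_{z,b}(2t)-S_{x,b}(t)\le\P_x(\dn b>t\mid\mathcal A)\le2S_{z',b}(t/2).
\]
Multiply by $\P_x(\mathcal A)$, sum over a partition of $[x,a]$, and let the mesh tend to zero. The sums converge to Stieltjes integrals, because $S_{z,b}$ is monotone in $z$ and $L(x,\cdot,b)$ is continuous. Now \eqref{eq:SK} gives \eqref{eq:down}. The last assertion follows from $\gamma(x,b)m(x,b)\ge1$.
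\end{proof}

\begin{cor}[Moments of the one-sided downward exit time]
Suppose that $X$ has infinite lifetime and $\sup E\notin E$. Let $b<x$ belong to $E$, and let $r>0$ be real. Then $\E_x[\dn b^{\,r}\I_{\{\dn b<\infty\}}]$ is finite if and only if
\[
\int_x^{\sup E}m(z,b)^r\,\big(-\dd_zL(x,z,b)\big)<\infty .
\]
\end{cor}

\begin{proof}
As $a\uparrow\sup E$, the events $\{\dn b<\up a\}$ increase to $\{\dn b<\infty\}$. Take this limit in \eqref{eq:down} and integrate against $t^{r-1}\dd t$. The error term has a finite integral. The claim follows from $\I_{\{t\le m(z,b)\}}\le K_{z,b}(t)\le\e^{1-t/m(z,b)}$.
\end{proof}

\section{Discussion and further research}\label{sec:disc}

\paragraph{The AIMD process.}
Here $E=[0,\infty)$ and $d=a-x$. For $b>0$, the inputs \eqref{eq:Lm} come from the finite recursion for $L_\uparrow$ in \cite{HKPS}, and it has to be run only to first order at $w=0$. For $b=0$, the series for the one-sided transform in \cite{HKPS} gives
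\[
m=m(a,0)=\E_0[\up a]=\sum_{n\ge1}\frac{\lambda^{n-1}a^n}{n!}\prod_{i=1}^{n-1}(1-p^i).
\]
As an illustration, suppose that $\kappa=\lambda(1-p)a<1$. The mean drift below $a$ is then at least $1-\kappa$, so $m(x,0)-m(y,0)\le(x-y)/(1-\kappa)$. Put $r=\log(1/\kappa)/((1-p)a)$. Then $\lambda(\e^{r(1-p)a}-1)\le r$, so $\e^{-rX_t}$ is a supermartingale until $\up a$. Hence $h(x,y)\le\e^{-r(x-y)}$ and $\gamma(a,0)\ge r(1-\kappa)$. Theorem \ref{thm:IG} turns these two rough estimates into a deviation bound around the exact mean:
\[
\P_0(\up a>t)\le\exp\Big\{-\frac{(1-\kappa)\log(1/\kappa)}{4(1-p)a}\,\frac{(t-m)^2}t\Big\},\qquad t\ge m .
\]

\paragraph{L\'evy processes.}
Let $X$ be a spectrally negative L\'evy process that is not decreasing, with undiscounted scale function $W$. The two-sided exit formula and the power series for the discounted scale function \cite[Chapter 8]{Kyp} give
\[
L(x,a,b)=\frac{W(x-b)}{W(a-b)},\qquad m(a,b)=\frac{(W*W)(a-b)}{W(a-b)} .
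\]
All our estimates are therefore expressed through $W$ and $W*W$. They require no condition on the L\'evy measure.

\paragraph{Limitations and future directions.}
The results for downward exit are less complete than those for upward exit. A downward jump may bypass the slow part of $[b,x]$, which is the reason for the error term in \eqref{eq:down}. We have not obtained a two-sided estimate without that term for general $x$, nor an estimate for the lower tail of $\dn b$. We have made no attempt to optimise the numerical constants in Section \ref{sec:exit}. Finally, \eqref{eq:split} uses that the state at an upward passage is deterministic. This fails for the Markov-modulated processes of \cite{DP}. It would be interesting to know whether similar estimates hold there, with constants depending only on the number of phases.

\end{document}
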